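# Wrong Order, No Fit: Stable and Private Recovery of the Bayes Network Behind a Sequential Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential generator builds a record one column at a time, passing earlier columns and one Gaussian variable through a neural network. `PrAda-GAN` trains such a generator privately and assumes that the columns are already sorted along the true Bayes network. We ask whether the Wasserstein loss can itself tell the right order, and what a small loss forces on the individual networks. We answer this for tanh, sigmoid and softplus networks of any finite size, with no monotonicity, invertibility or genericity assumption. If the data come from such a generator and a saturation condition holds, their law determines the directed graph and every sub-generator, up to the sign of its noise. The loss satisfies a Łojasiewicz inequality. Unless a sub-generator is mirror symmetric in its noise, the loss is within constant factors of a weighted uniform distance between sub-generators, and this exception is necessary. Consequently, the graph can be recovered under pure differential privacy with no given order, and the sub-generators can be estimated at the optimal rate $n^{-1/2}+(n\varepsilon)^{-1}$.

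## 1 Introduction

A generator of synthetic tables is often read as a model of how the columns depend on each other. Jia et al. (2025) build this reading into `PrAda-GAN`. Each column has its own sub-generator, and a group lasso penalty selects its parents among the earlier columns. Their analysis assumes that the column order is compatible with the true network, and they suggest finding such an order from public data.

What happens when the order is wrong? One might expect the fit to be unaffected. Every distribution factorizes in every order, and every factor is the law of some function of Gaussian noise. Even in the right order, a sub-generator need not be monotone in its noise, so very different functions can have the same law.

We show that finite networks have almost none of this freedom. Our contributions are:

- **The law determines the order.** If the true generator saturates, any generator with the same law has the same directed graph and, up to noise signs, the same sub-generators (Theorem 1). No finite width or depth gives an exact fit in a wrong order.
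- **The loss controls the generator.** We prove a Łojasiewicz inequality for the Wasserstein loss (Theorem 2). We then determine exactly when the loss is comparable to the distance between sub-generators (Theorem 3). Both results hold across all orders and allow any overparameterization.
- **Private recovery at the optimal rate.** We obtain the parameter and selection bounds of Jia et al. with $n^{-1/2}+(n\varepsilon)^{-1}$ in place of a quantity of order at least $n^{-1/d}$. We also recover the directed graph and find the minimax rate for the sub-generators (Theorem 4).

Throughout, the data come from the model class. Theorem 2 fails without this assumption.

Section 2 discusses earlier work. Section 3 defines the model and the estimator, and Section 4 states the results. Section 5 tests the assumptions on examples, and Section 6 concludes. Proofs are in the appendix.

## 2 Related Work

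**Penalized generators.** Dinh and Ho (2020) used Łojasiewicz's inequality to analyze the group lasso in neural regression, where the risk is analytic. Wang, Huang and Ma (2024) and Jia et al. (2025) carry this approach over to the Wasserstein loss. That loss need not be analytic, and Example 4 shows that an analytic generator is not enough for the inequality. Theorem 2 proves it for realizable network models. The passage from the inequality to selection bounds is taken from these papers.

**Identifying the graph.** With unrestricted mechanisms, every order fits (Hyvärinen and Pajunen 1999). The standard positive results prescribe an invertible form for the noise: additive (Peters et al. 2014), post-nonlinear (Zhang and Hyvärinen 2009) or location-scale (Immer et al. 2023). Results that identify the mechanisms for a given order also use invertibility (Nasr-Esfahany, Alizadeh and Shah 2023; Tan, Chen and Du 2026). Goudet et al. (2018) orient edges by comparing the fit of sequential neural generators. We know of no earlier theorem that identifies the graph for the non-invertible smooth networks considered here.

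**Identifying the generator.** The closest result to our Lemma 3 is by Kivva et al. (2022). They identify piecewise affine decoders of Gaussian mixtures up to an affine map, under injectivity conditions. Wu (2026) shows that a fold can destroy identifiability of a latent mixture. Manring and Huang (2026) treat analytic mixing of Laplace-like sources.

**Rates and discriminators.** The Markov property alone can leave the Wasserstein rate at $n^{-1/d}$, even for trees (Bartl and Eckstein 2025). Bai, Ma and Risteski (2019) relate small discriminator classes polynomially to the Wasserstein distance for invertible generators. Theorem 3 gives a linear relation without invertibility. Our estimator releases noisy Fourier features once and then fits them, as `DP-MERF` does (Harder, Adamczewski and Park 2021).

## 3 Proposed Method

### 3.1 Problem Definition

We observe independent records $X^{(1)},\dots,X^{(n)}$ from a law $P$ on $\mathbb R^d$. An algorithm is $\varepsilon$-differentially private ($\varepsilon$-DP) if replacing one record changes the probability of any output event by a factor of at most $e^\varepsilon$ (Dwork et al. 2006).

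We write $\mathcal W$ for the 1-Wasserstein distance, $Z$ for a standard Gaussian vector and $\varphi$ for the standard Gaussian density in any dimension. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on the generator class and on the truth. They never depend on $n$ or $\varepsilon$.

### 3.2 Generators and Bayes Network

Let $\sigma(t)=1/(1+e^{-t})$ and $\operatorname{sp}(t)=\log(1+e^t)$.

**Definition 1 (Network).** A network has finitely many pre-activations $a_1,\dots,a_m$. Each $a_l$ is an affine combination of the inputs and of $\sigma(a_i)$ and $\operatorname{sp}(a_i)$ for $i<l$. Each output is an affine combination of the inputs and of all $\sigma(a_i)$ and $\operatorname{sp}(a_i)$.

This covers every feedforward architecture with sigmoid, tanh, softplus and linear units, including skip connections.

**Definition 2 (Sequential generator).** Let $g^1,\dots,g^d:\mathbb R^d\times\mathbb R\to\mathbb R$ be networks. Let $\Pi_j$ be the set of $k$ such that the function $g^j(x,t)$ depends on $x_k$. We call $g=(g^j)$ a sequential generator if the graph with edges $k\to j$, $k\in\Pi_j$, is acyclic. This graph is its *Bayes network*. An order is *compatible* with $g$ if parents precede children. The recursion
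$$G_j(z)=g^j(G(z),z_j)$$
defines a network $G:\mathbb R^d\to\mathbb R^d$, and $P_g$ is the law of $G(Z)$.

Changing the sign of a noise variable does not change $P_g$. We therefore compare generators by the pseudometric
$$\rho(g,\tilde g)=\sum_{j=1}^d\ \min_{\pm}\ \sup_{x,t}\ e^{-|x|-|t|}\,\bigl|g^j(x,\pm t)-\tilde g^j(x,t)\bigr|.$$
The supremum includes inputs outside the support of the data.

Fix an architecture for each sub-generator, with all weights and biases collected in $\theta\in[-B,B]^p$. Let $W_j^k$ be the vector of weights leaving input $x_k$ in sub-generator $j$. For an order $\pi$, let $\mathcal G_\pi$ be the set of $\theta$ with $W_j^k=0$ unless $k$ precedes $j$. Our class is $\mathcal G=\bigcup_\pi\mathcal G_\pi$. We write $g_\theta,G_\theta,P_\theta$ for the objects that $\theta$ defines, and set
$$\Theta=\{\theta\in\mathcal G:P_\theta=P\},\qquad L(\theta)=\sum_{j,k}\|W_j^k\|_2 .$$

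### 3.3 A Private Estimator with No Given Order

For $\omega\in\mathbb Z^d$, let $f_\omega(x)=\exp(2\mathrm i\sum_l\omega_l\arctan x_l)$ and $v_\omega=(1+\|\omega\|_1)^{-d-1}$. Put $A=\sum_\omega v_\omega<\infty$. Our discriminator distance is
$$d_{\mathcal F}(P,Q)=\sum_\omega v_\omega^2\,\bigl|\mathbb E_Pf_\omega-\mathbb E_Qf_\omega\bigr|.$$
Since $f_\omega$ is $2\|\omega\|_1$-Lipschitz, $d_{\mathcal F}\lesssim\mathcal W$.

Let $S\subseteq[d]$, let $U\subset\mathbb R^S$ be a ball, and let $\phi\in C_c^\infty(U)$. In the variables $2\arctan x_l$, the function $\phi$ is smooth on a torus. Its Fourier coefficients are at most $C_U\|\phi\|_{C^{2d+2}}v_\omega^2$ in modulus. Hence
$$\Bigl|\int\phi(x_S)\,d(P-Q)\Bigr|\le C_U\|\phi\|_{C^{2d+2}}\,d_{\mathcal F}(P,Q).\tag{1}$$
In particular, $d_{\mathcal F}$ is a metric. Theorems 2 and 3 hold for every metric that satisfies (1) and is bounded by a multiple of $\mathcal W$.

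> **Algorithm 1.** *Input:* the records, a budget $\varepsilon$, a penalty $\lambda\ge0$ and a threshold $\tau$.
>
> 1. For $\|\omega\|_1\le n$, set $\hat m_\omega=\frac1n\sum_if_\omega(X^{(i)})+\xi_\omega+\mathrm i\xi'_\omega$. The $\xi_\omega,\xi'_\omega$ are independent Laplace variables of scale $4A/(n\varepsilon v_\omega)$. Set $\hat m_\omega=0$ for all other $\omega$.
> 2. Let $\hat\theta$ minimize $\sum_\omega v_\omega^2|\hat m_\omega-\mathbb E_{P_\theta}f_\omega|+\lambda L(\theta)$ over $\mathcal G$.
>
> *Output:* $g_{\hat\theta}$ and the parent sets $\hat\Pi_j=\{k:\|\hat W_j^k\|_2>\tau\}$.

## 4 Theoretical Guarantees

### 4.1 Assumptions

**Assumption 1 (Realizability).** $P$ has a Lebesgue density, and $P=P_{g_*}$ for some $g_*=g_{\theta^*}$ with $\theta^*\in\mathcal G$.

The density exists exactly when every sub-generator uses its noise. From now on, $\Pi_j$ denotes the parent sets of $g_*$.

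**Assumption 2 (Saturation).** For each $j$, at least one of the following holds:

(a) column $j$ is almost surely bounded above or almost surely bounded below;

(b) the function $g_*^j(x,t)-g_*^j(0,t)$ is bounded.

Assumption 2 is automatic for tanh and sigmoid multilayer perceptrons, with or without a skip connection from the noise to the output. It also holds for any architecture if the columns are nonnegative.

**Assumption 3 (No Fold).** There are no $j$ and $\mu\in\mathbb R$ such that $g_*^j(x,\mu+s)=g_*^j(x,\mu-s)$ for all $x$ and $s$.

Assumption 3 permits any amount of non-monotonicity. It is enough that, for each $j$ and some $x$, the function $g_*^j(x,\cdot)$ has different limits at $\pm\infty$.

### 4.2 Identification of the Order and the Sub-generators

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $g$ be any sequential generator, of any size and in any order, with $P_g=P$. Then there are signs $s_j$ such that*
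$$g^j(x,s_jt)=g_*^j(x,t)\qquad\text{for all }j,\ x,\ t.$$
*In particular, $g$ and $g_*$ have the same Bayes network. If $\pi$ is not compatible with $g_*$, then $\min_{\theta\in\mathcal G_\pi}\mathcal W(P_\theta,P)>0$.*

Only the truth has to saturate. Since the sub-generators agree, the two models also have the same interventional and counterfactual laws.

The reason is algebraic. The density of $G(Z)$ is locally a sum of terms $\varphi(u)|\det\nabla u|$, one for each inverse branch $u$ of $G$. We show that a network Jacobian cannot compensate for a change in the quadratic exponent of $\varphi$. Two generators with the same law therefore differ by a rotation of the noise, and saturation rules out all rotations except sign changes.

### 4.3 Stability

**Theorem 2.** *Suppose that Assumption 1 holds. Then there is $a\ge2$ such that, for all $\theta\in\mathcal G$,*
$$\operatorname{dist}(\theta,\Theta)^a\lesssim d_{\mathcal F}(P_\theta,P)\lesssim\mathcal W(P_\theta,P).$$

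Redundant neurons can make $a$ large. The next theorem shows that this exponent disappears when we measure functions instead of weights.

Call $\mathcal G^*\subseteq\mathcal G$ *regular* if it is compact, each of its members satisfies Assumptions 1–3 when taken as the truth, and all its members have the same Bayes network. A single parameter satisfying the assumptions is an example.

**Theorem 3.**

*(i) Let $\mathcal G^*$ be regular. Uniformly over $\theta\in\mathcal G$ and $\theta^*\in\mathcal G^*$,*
$$\rho(g_\theta,g_{\theta^*})\asymp\mathcal W(P_\theta,P_{\theta^*})\asymp d_{\mathcal F}(P_\theta,P_{\theta^*}).$$

*(ii) Suppose that Assumption 1 holds and Assumption 3 fails at $j$. Then there is a network $h(t)$ with at most two neurons for which the following holds. If $g_\eta$ is obtained by adding $\eta h$ to $g_*^j$, then as $\eta\to0$,*
$$\rho(g_\eta,g_*)\asymp|\eta|,\qquad\mathcal W(P_{g_\eta},P)=o(|\eta|).$$

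Thus, under Assumptions 1 and 2, the loss controls the sub-generators linearly in every class containing the truth if and only if there is no fold. Theorems 2 and 3 are deterministic. They apply to the output of any training method, including the DPSGD iteration of `PrAda-GAN`.

### 4.4 Private Estimation and Graph Recovery

**Theorem 4.** *Algorithm 1 is $\varepsilon$-DP. Let $\psi_n=n^{-1/2}+(n\varepsilon)^{-1}$, and suppose that $\psi_n\to0$.*

*(i) Under Assumptions 1 and 2, with $\lambda=\psi_n^{1/2}$ and $a$ as in Theorem 2,*
$$\mathbb E\operatorname{dist}(\hat\theta,\Theta)+\mathbb E\sum_j\sum_{k\notin\Pi_j}\|\hat W_j^k\|_2\lesssim\psi_n^{\frac1{2(a-1)}}.$$
*If $\tau=1/\log(1/\psi_n)$, then $\hat\Pi_j=\Pi_j$ for all $j$ with probability tending to one.*

*(ii) If $\mathcal G^*$ is regular and $\lambda\le\psi_n$, then*
$$\sup_{\theta^*\in\mathcal G^*}\mathbb E\bigl[\rho(g_{\hat\theta},g_{\theta^*})+\mathcal W(P_{\hat\theta},P_{\theta^*})\bigr]\lesssim\psi_n .$$

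*(iii) Suppose that a regular $\mathcal G^*$ contains a generator together with all sufficiently small shifts $t\mapsto t+\eta$ of one of its noise inputs. Then every $\varepsilon$-DP estimator has worst-case risk $\gtrsim\psi_n$ over $\mathcal G^*$, in each of the two losses.*

The bound in (i) has the form of Theorem 1 of Jia et al. Their $\psi_{n,d}$ contains $n^{-1/d}$, a discriminator approximation error and an assumed private optimization error. Here all three are replaced by $\psi_n$, and the order is learned. In exchange, we require Assumption 1 and a global minimization in Step 2. That step does not touch the data, but we do not claim that it is efficient.

## 5 Examples

**Example 1 (Saturation is needed).** The Gaussian law of $X_1=Z_1$, $X_2=X_1+Z_2$ has a linear generator in both orders.

**Example 2 (The noise law matters).** The network $g(t)=\sigma(t+1)-\sigma(t-1)$ is even. If $T$ is uniform on $[-1,1]$, then $|T|$ and $(T+1)/2$ have the same law. So do $g(T)$ and $g((T+1)/2)$. Theorem 1 therefore fails for uniform noise.

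**Example 3 (Analyticity is not enough).** Let $\Phi$ be the Gaussian distribution function. Take $X_1=\cos(2\pi\Phi(Z_1))$ and $X_2=\cos(2\pi\Phi(Z_2)+X_1)$. These sub-generators are bounded and analytic, yet the columns are independent and identically distributed. The graphs $1\to2$ and $2\to1$ and the empty graph all produce this law.

**Example 4 (Realizability is needed).** Let $g_\theta\equiv\theta\in[-1,1]$, and let $P$ have density $p(x)\propto e^{-1/x^2}$ on $[-1,1]$. The loss $\mathcal W(P_\theta,P)=\mathbb E|X-\theta|$ is even and has second derivative $2p(\theta)$. Its unique minimizer is $0$, and the excess loss is $o(|\theta|^a)$ for every $a$.

**Example 5 (Constants depend on the truth).** The generator $X_1=Z_1$, $X_2=Z_2+\beta^{-1}\tanh(\beta X_1)$ satisfies all three assumptions. As $\beta\to0$, its law tends to that of Example 1. The price of the wrong order can thus be arbitrarily small.

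## 6 Conclusion

For saturating tanh, sigmoid and softplus generators, the data determine the column order. In the absence of a fold, the Wasserstein loss also measures the error of the sub-generators up to constants. This gives private recovery at the optimal rate with no public data. Our constants come from compactness and are not explicit. It remains open how they scale with network size, and whether the results extend to GeLU or to piecewise analytic activations.

## Appendix A: Proofs

### A.1 Tools

We use four published results.

**(T1)** (Ax 1971, Theorem 3.) Let $b_1,\dots,b_r$ be analytic functions on a ball, linearly independent over $\mathbb Q$ modulo constants. Then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(b_1,\dots,b_r,e^{b_1},\dots,e^{b_r})\ge r+\operatorname{rank}\nabla b .$$

**(T2)** (Wilkie 1996; van den Dries 1998, Chapter 4.) The real exponential field is o-minimal. Its definable sets therefore have a dimension that does not increase under definable maps or closure. A nonempty definable set $E$ satisfies $\dim(\overline E\setminus E)<\dim E$. A definable subset of $\mathbb R^k$ is Lebesgue null exactly when its dimension is less than $k$.

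**(T3)** (Łojasiewicz; see Bierstone and Milman 1988, Theorem 6.4.) Let $F\ge0$ be analytic near a compact box $Q$, with a zero in $Q$. Then $F\ge c\operatorname{dist}(\cdot,Q\cap F^{-1}(0))^a$ on $Q$, for some $a,c>0$.

**(T4)** (Hironaka; see Atiyah 1970.) Let $F\ge0$ be analytic near $\vartheta_0$ and not identically zero. There is a proper analytic map $\Psi$ from a manifold onto a neighborhood of $\vartheta_0$ with the following property. Every point of $\Psi^{-1}(\vartheta_0)$ is the origin of coordinates $s$ in which $F\circ\Psi$ is a monomial $s^{2\alpha}$ times a positive analytic function.

The identities $\sigma'=\sigma(1-\sigma)$ and $\operatorname{sp}'=\sigma$ give two further facts, by induction over the neurons.

**(N1)** Every first derivative of a pre-activation or output with respect to an input is a polynomial in the $\sigma(a_l)$. Networks are therefore globally Lipschitz, uniformly over bounded weights.

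**(N2)** Every derivative with respect to the weights, of any order, is a polynomial in the weights, the inputs, the $\sigma(a_l)$ and the $\operatorname{sp}(a_l)$. It grows at most polynomially in the inputs, uniformly over bounded weights.

By (N2), $\theta\mapsto P_\theta$ is $\mathcal W$-continuous on each $\mathcal G_\pi$, and hence on $\mathcal G$. So $\Theta$ is compact.

### A.2 Inverse Branches

A *branch* of a network $G:\mathbb R^k\to\mathbb R^k$ on a ball $U$ is an analytic map $u:U\to\mathbb R^k$ with $G(u(y))=y$. A branch is an open map.

**Lemma 1 (Finitely Many Branches).** *Suppose that $\det\nabla G\not\equiv0$. Every $y_0$ outside a closed null set is the center of a ball $U$ such that $G^{-1}(U)$ is bounded and is the disjoint union of the images of finitely many branches $u_i$. On $U$, the law of $G(Z)$ has density $\sum_i\varphi(u_i)|\det\nabla u_i|$.*

*Proof.* The definable set $\Gamma=\{(z/\sqrt{1+|z|^2},\,G(z)):z\in\mathbb R^k\}$ has dimension $k$. Every finite limit of a sequence $G(z_m)$ with $|z_m|\to\infty$ lies in the projection of $\overline\Gamma\setminus\Gamma$, which has dimension less than $k$. The critical values are definable and null by Sard's theorem, so they also have dimension less than $k$.

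Remove the closure of these two sets, which is null by (T2). A small closed ball around any remaining point has a compact preimage that contains no critical point. So $G$ is a finite covering over the open ball, and a covering of a ball is trivial. The density formula is a change of variables. ∎

The next lemma drives Theorems 1–3. Its last step uses the derivation argument behind Ostrowski's theorem on antiderivatives (see Kolchin 1968).

**Lemma 2 (Relations Among Gaussian Branches).** *For $i=1,\dots,N$, let $u_i$ be a branch on $U$ of a network $G^{(i)}:\mathbb R^k\to\mathbb R^k$. Let $R_i\not\equiv0$ be a rational expression in $u_i$, $e^{a(u_i)}$ and $\operatorname{sp}(a(u_i))$, where $a$ ranges over the pre-activations of $G^{(i)}$. Suppose that*
$$\sum_{i=1}^NR_i\,\varphi(u_i)=0\quad\text{on }U,\tag{2}$$
*and that no nonempty proper subsum vanishes identically. Then $u_i=O_iu_1+c_i$ for orthogonal matrices $O_i$ and constant vectors $c_i$.*

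*Proof.* We work in the field of quotients of analytic functions on $U$, and write $D_s=\partial/\partial y_s$. Form a list $\Lambda$ by writing down, for each $i$ in turn, the coordinates of $u_i$ followed by
$$a_1(u_i),\ \operatorname{sp}(a_1(u_i)),\ a_2(u_i),\ \operatorname{sp}(a_2(u_i)),\ \dots$$
Put
$$\mathbb K=\mathbb R(e^\ell:\ell\in\Lambda),\qquad\mathbb L=\mathbb K(\Lambda).$$
Each $\sigma(a(u_i))$ lies in $\mathbb K$. The $R_i$ and the coordinates of $y=G^{(1)}(u_1)$ lie in $\mathbb L$. By (N1), the matrix $\nabla u_i=\nabla G^{(i)}(u_i)^{-1}$ has entries in $\mathbb K$. The chain rule then gives
$$D_s\ell\in\mathbb K\qquad\text{for all }\ell\in\Lambda.\tag{3}$$
So each $D_s$ preserves both $\mathbb K$ and $\mathbb L$.

Call an entry of $\Lambda$ *new* if it is not a constant plus a $\mathbb Q$-linear combination of earlier entries. Let $b_1,\dots,b_r$ be the new entries. Their Jacobian has rank $k$, because they span the coordinates of $u_1$ modulo constants.

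*Step 1: $\operatorname{trdeg}_{\mathbb R}\mathbb L=r+k$.* The lower bound is (T1). The $\mathbb R$-derivations of $\mathbb L$ form an $\mathbb L$-vector space whose dimension is the transcendence degree. It therefore suffices to show that the $r+k$ linear conditions
$$\partial y=0,\qquad\partial e^{b_l}=e^{b_l}\partial b_l\quad(l\le r)$$
force a derivation $\partial$ to vanish.

These conditions give $\partial e^\ell=e^\ell\partial\ell$ for every $\ell\in\Lambda$. For each pre-activation entry $a$, it follows that $\partial\sigma(a)=\sigma'(a)\partial a$. From $e^{\operatorname{sp}(a)}=1+e^a$ we also get $\partial\operatorname{sp}(a)=\sigma(a)\partial a$. So $\partial$ obeys the chain rule through each network, and
$$0=\partial y=\nabla G^{(i)}(u_i)\,\partial u_i .$$
Hence $\partial u_i=0$. Then $\partial$ kills every $\ell$ and every $e^\ell$, so $\partial=0$.

*Step 2: the exponents differ by list entries.* Let $q_i=|u_i|^2/2\in\mathbb L$ and $E=\mathbb R+\operatorname{span}_{\mathbb Q}\Lambda$. Modulo $E$, the $q_i$ generate a free abelian group. Choose integer combinations $p_1,\dots,p_m$ of the $q_i$ that form a basis of it, and write
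$$q_i=\beta_i+\sum_ln_{il}\,p_l,\qquad\beta_i\in E,\quad n_{il}\in\mathbb Z .$$
Apply (T1) to $(b,p)$ and compare with Step 1. This shows that $e^{p_1},\dots,e^{p_m}$ are algebraically independent over $\mathbb L$. They remain so over the algebraic extension $\mathbb L(e^{\beta_1},\dots,e^{\beta_N})$.

Hence (2) splits into one vanishing sum for each value of the vector $(n_{il})_l$. By minimality, all these vectors coincide. Thus
$$q_i-q_1\in E\qquad\text{for all }i.\tag{4}$$

*Step 3: $\operatorname{trdeg}_{\mathbb K}\mathbb K(u_1,\dots,u_N)\ge k$.* Let $r'$ be the number of new softplus entries. The exponential of an entry that is not new is algebraic over the earlier exponentials. The same holds for every softplus entry, since $e^{\operatorname{sp}(a)}=1+e^a$. Hence $\operatorname{trdeg}_{\mathbb R}\mathbb K\le r-r'$.

Each pre-activation entry is an affine combination of coordinates of $u_i$, elements of $\mathbb K$ and earlier softplus entries. So $\mathbb L$ is generated over $\mathbb K(u_1,\dots,u_N)$ by the $r'$ new softplus entries. Step 1 now gives
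$$r+k\le(r-r')+\operatorname{trdeg}_{\mathbb K}\mathbb K(u_1,\dots,u_N)+r'.$$

*Step 4: the branches are isometric.* By Step 3, there is a transcendence basis $t_1,t_2,\dots$ of $\mathbb L$ over $\mathbb K$, drawn from $\Lambda$, whose first $k$ members are coordinates of the $u_i$. For $\mu\le k$, let $\partial_\mu$ be the derivation of $\mathbb L$ that vanishes on $\mathbb K$ and satisfies $\partial_\mu t_\nu=\delta_{\mu\nu}$.

By (3), the commutator $[\partial_\mu,D_s]$ vanishes on $\mathbb K$ and on every $t_\nu$, so it is zero. For $\ell\in\Lambda$, we get $D_s\partial_\mu\ell=\partial_\mu D_s\ell=0$. Thus $\partial_\mu\ell$ is a real constant.

Let $V_i$ be the real $k\times k$ matrix with columns $\partial_\mu u_i$. Applying the $\partial_\mu$ to (4) shows that
$$V_i^\top u_i-V_1^\top u_1\ \text{ is constant}.$$
Applying them again gives $V_i^\top V_i=V_1^\top V_1$. The rows of the $V_i$ together include all rows of the identity matrix. Hence $\sum_iV_i^\top V_i=NV_1^\top V_1$ is invertible, and so is every $V_i$. The matrix $O_i=V_i^{-\top}V_1^\top$ is then orthogonal, and $u_i-O_iu_1$ is constant. ∎

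**Lemma 3 (Local Rigidity).** *Let $(u_i)$ and $(\tilde u_i)$ be nonempty finite families of branches of networks $G,\tilde G:\mathbb R^k\to\mathbb R^k$ on a ball. If*
$$\sum_i\varphi(u_i)|\det\nabla u_i|=\sum_i\varphi(\tilde u_i)|\det\nabla\tilde u_i|,$$
*then $G=\tilde G\circ O$ for an orthogonal matrix $O$. The same conclusion holds whenever $G(Z)$ and $\tilde G(Z)$ have the same law and this law has a density.*

*Proof.* Each determinant has constant sign, and by (N1) it has the form required of $R_i$. Move all terms to one side and take a minimal vanishing subsum. By Lemma 2, its branches have the form $O_i(u+\mu_i)$ for one branch $u$ and constant vectors $\mu_i$. The absolute determinants are then equal, and the subsum reduces to $\sum_i\pm\varphi(u+\mu_i)=0$.

Distinct translates of $\varphi$ are linearly independent on every open set. So a branch of $G$ and a branch of $\tilde G$ share the same $\mu_i$, and therefore differ by an orthogonal matrix $O$. This gives $G=\tilde G\circ O$ on an open set, and hence everywhere by analyticity.

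For the last claim, Sard's theorem shows that neither Jacobian determinant vanishes identically. Apply Lemma 1 to both networks at a point in the image of $G$ that avoids both null sets. ∎

### A.3 Proof of Theorem 1

Let $G$ and $\tilde G$ be the networks defined by $g_*$ and $g$. Number the columns in an order compatible with $g_*$. By Lemma 3, $G(z)=\tilde G(w)$ with $w=Oz$. Both Jacobians are triangular in their own orders, so no diagonal entry of either vanishes identically. We show that $O$ is diagonal.

Suppose it is not. In an order compatible with $g$, let $j$ be the first index whose row of $O$ is not $\pm e_j$. Let $S$ be the set of its predecessors in that order. For $i\in S$, we have $w_i=\pm z_i$, and $O_{ji}=0$ by orthogonality. Since $\tilde G_j$ depends only on $w_S$ and $w_j$,
$$\frac{\partial G_j}{\partial z_l}=O_{jl}\,\frac{\partial\tilde G_j}{\partial w_j}\qquad\text{for }l\notin S.\tag{5}$$
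It follows that $O_{jj}\ne0$ and that $O_{jl}=0$ for $l>j$. Let $k$ be the smallest index with $O_{jk}\neq0$. Then $k<j$ and $k\notin S$.

The noise $w_j$ acts on the other columns only through column $j$, and the sub-generators are Lipschitz. Hence $|\partial\tilde G_k/\partial w_j|\le C|\partial\tilde G_j/\partial w_j|$. Since $G_k$ depends only on $z_1,\dots,z_k$, the choice of $k$ also gives
$$\frac{\partial\tilde G_k}{\partial w_j}=\sum_lO_{jl}\frac{\partial G_k}{\partial z_l}=O_{jk}\frac{\partial G_k}{\partial z_k}.$$
Combining these two facts with (5), we obtain
$$\Bigl|\frac{\partial G_j}{\partial z_j}\Bigr|\ge c\,\Bigl|\frac{\partial G_k}{\partial z_k}\Bigr|\quad\text{on }\mathbb R^d .$$
The right side does not depend on $z_j$. Fix a point $z$ where it is nonzero, and put $x=G(z)$. Then $|\partial_tg_*^j(x,t)|$ is bounded away from zero over $t\in\mathbb R$. So $G_j$ takes every real value, which rules out Assumption 2(a).

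Assumption 2(b) must therefore hold. It gives $|g_*^j(x',t)|\to\infty$ as $|t|\to\infty$, uniformly in $x'$. But by (5), $G_j$ is constant in the direction $O_{jj}e_k-O_{jk}e_j$, along which $|z_j|\to\infty$. This is a contradiction.

Thus $O=\operatorname{diag}(s_1,\dots,s_d)$, and $g_*^j(G(z),z_j)=g^j(G(z),s_jz_j)$ for all $z$. Neither sub-generator depends on $x_j$. The map obtained from $G$ by replacing $G_j(z)$ with $z_j$ has a triangular Jacobian whose determinant is not identically zero. Its image contains an open set, so the identity extends to all $(x,t)$ by analyticity.

The last statement follows from the compactness of $\mathcal G_\pi$. ∎

### A.4 Proof of Theorem 2

Fix $\pi$, and let $\Theta_\pi=\Theta\cap\mathcal G_\pi$. The continuous function $d_{\mathcal F}(P_\theta,P)$ is bounded away from zero outside any neighborhood of $\Theta_\pi$ in $\mathcal G_\pi$. Put $\delta(\theta)=\operatorname{dist}(\theta,\Theta_\pi)$. By compactness, it suffices to prove $\delta(\theta)^a\lesssim d_{\mathcal F}(P_\theta,P)$ near each $\theta_0\in\Theta_\pi$. We may then take the largest of finitely many exponents, and enlarge it to at least $2$.

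*An analytic part of the density.* Apply Lemma 1 to $G_{\theta_0}$ at a point $y_0$ of its image. This gives a ball $U$ and a radius $R$ with $G_{\theta_0}^{-1}(U)\subset\{|z|<R\}$.

By the implicit function theorem, the branches extend to analytic maps $u_i(\theta,y)$ with $G_\theta(u_i(\theta,y))=y$. They are defined for $\theta$ near a compact box $Q$, which is a neighborhood of $\theta_0$ in $\mathcal G_\pi$, and for $y$ in a ball $U_1$ around $y_0$ with $\overline{U_1}\subset U$. After shrinking $Q$ and $U_1$, they are distinct, and by compactness they are the only solutions with $|z|\le R$.

Fix a nonzero $\chi\ge0$ in $C_c^\infty(U_1)$, and put
$$p_\theta=\sum_i\varphi(u_i(\theta,\cdot))\,|\det\nabla_yu_i(\theta,\cdot)|,\qquad F(\theta)=\int\chi\,(p_\theta-p_{\theta_0})^2\,dy .$$
The function $F$ is analytic. If $\theta\in Q$ and $F(\theta)=0$, then Lemma 3 gives $G_\theta=G_{\theta_0}\circ O$, so $\theta\in\Theta_\pi$. By (T3), $F\ge c\,\delta^a$ on $Q$.

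The test functions $\phi_\theta=\chi\,(p_\theta-p_{\theta_0})$ are bounded in $C^{2d+2}$, and
$$\int\phi_\theta\,d(P_\theta-P)=F(\theta)+\mathbb E\bigl[\phi_\theta(G_\theta(Z))\,\mathbf 1\{|Z|>R\}\bigr].$$
By (1),
$$c\,\delta(\theta)^a\le C\,d_{\mathcal F}(P_\theta,P)+C\,\mathbb P\bigl(|Z|>R,\ G_\theta(Z)\in U_1\bigr).\tag{6}$$

*The remaining part.* Let $\bar\theta\in\Theta_\pi$ be nearest to $\theta$. By Lemma 3, $G_{\bar\theta}=G_{\theta_0}\circ O$ for an orthogonal $O$. Hence $G_{\bar\theta}(z)\notin U$ whenever $|z|>R$. On the event in (6), fact (N2) therefore gives
$$c\le|G_\theta(Z)-G_{\bar\theta}(Z)|\le C\,\delta(\theta)(1+|Z|)^M$$
for a fixed $M$. By Markov's inequality, this event has probability $O(\delta(\theta)^{a+1})$. Near $\theta_0$, that term is absorbed into the left side of (6). ∎

### A.5 Proof of Theorem 3

We pass to a normalized limit, as is common for mixture models (Nguyen 2013). The next lemma supplies the limit even when the weights are redundant. It adapts the standard form of singular learning theory (Watanabe 2009).

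**Lemma 4 (Limit Directions).** *For $\vartheta=(\theta,\theta^*)\in\mathbb R^{2p}$, let $\Delta_\vartheta=g_\theta-g_{\theta^*}$. Suppose that $\vartheta_m\to\vartheta_0$, that $\Delta_{\vartheta_0}\equiv0$ and that $\Delta_{\vartheta_m}\not\equiv0$. Along a subsequence, there are nonzero numbers $\eta_m\to0$ such that:*

- *the functions $\Delta_{\vartheta_m}/\eta_m$ are bounded by one polynomial in $|x|+|t|$;*
- *they converge locally uniformly to some $h=(h^1,\dots,h^d)\not\equiv0$;*
- *$h$ is a finite linear combination of $\vartheta$-derivatives of $\Delta$ at $\vartheta_0$.*

*Proof.* Apply (T4) to $F(\vartheta)=\int_{[-1,1]^{d+1}}|\Delta_\vartheta|^2$. By properness, a subsequence of $\vartheta_m$ lifts to a convergent sequence $s_m$. Take coordinates centered at its limit, in which $F\circ\Psi\asymp s^{2\alpha}$. Here $\alpha\ne0$, because $F(\vartheta_0)=0$.

The norm of $\Delta_{\Psi(s)}$ in $L^2([-1,1]^{d+1})$ is $O(|s_i|^{\alpha_i})$. So its derivatives in $s_i$ of order less than $\alpha_i$ vanish on $\{s_i=0\}$. This holds for $(x,t)$ in the cube, and hence for all $(x,t)$ by analyticity.

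Taylor's formula in each variable gives $\Delta_{\Psi(s)}=s^\alpha H_s$. Here $\alpha!\,H_s$ is an average of $\partial^\alpha(\Delta\circ\Psi)$ over points $(\tau_is_i)_i$ with $\tau_i\in[0,1]$. By (N2), $H_s$ is polynomially bounded, uniformly for small $s$. It tends locally uniformly to $H_0=\partial^\alpha(\Delta\circ\Psi)(0)/\alpha!$. Finally, $F\circ\Psi\asymp s^{2\alpha}$ gives $H_0\not\equiv0$. Take $\eta_m=s_m^\alpha$ and $h=H_0$. ∎

**Proof of (i), upper bounds.** We already know that $d_{\mathcal F}\lesssim\mathcal W$. Flip noise signs in $\theta$ so that each minimum in $\rho$ is attained by $+$. Put $X=G_\theta(Z)$ and $Y=G_{\theta^*}(Z)$. Then
$$X_i-Y_i=\bigl[g_\theta^i(X,Z_i)-g_\theta^i(Y,Z_i)\bigr]+(g^i_\theta-g^i_{\theta^*})(Y,Z_i).\tag{7}$$
By (N1), the bracket is at most $C\sum_l|X_l-Y_l|$ in modulus, where $l$ ranges over the predecessors of $i$ in the order of $\theta$. The last term is at most $e^{|Y|+|Z_i|}\rho$ in modulus, and $|Y|\le C(1+|Z|)$. Induction gives $\mathcal W\le\mathbb E|X-Y|\lesssim\rho$.

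**Proof of (i), lower bound.** Suppose that $\rho\lesssim d_{\mathcal F}$ fails. Then there are $\theta_m\in\mathcal G$ and $\theta_m^*\in\mathcal G^*$ with
$$d_{\mathcal F}(P_{\theta_m},P_{\theta_m^*})\big/\rho(g_{\theta_m},g_{\theta_m^*})\to0 .$$
Pass to a subsequence along which both parameters converge and all $\theta_m$ lie in one $\mathcal G_\pi$. Number the columns by $\pi$.

Since $\rho$ is bounded on $\mathcal G\times\mathcal G$, the two limits have the same law. By Theorem 1, after a fixed flip of noise signs in the $\theta_m$, the limits define the same generator $g$. Let $G$ be its network. The order $\pi$ is compatible with $g$, and hence with every member of $\mathcal G^*$.

Apply Lemma 4. Its polynomial bound gives $\rho(g_{\theta_m},g_{\theta^*_m})\lesssim|\eta_m|$, so
$$d_{\mathcal F}(P_{\theta_m},P_{\theta_m^*})=o(|\eta_m|).\tag{8}$$
Let $j$ be the first index with $h^j\not\equiv0$. As a limit of functions of $(x_{<j},t)$, the function $h^j$ depends only on these variables. By (7) and induction,
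$$\frac{(G_{\theta_m}(Z)-G_{\theta_m^*}(Z))_{\le j}}{\eta_m}\longrightarrow\bigl(0,\dots,0,\ h^j(G_{<j}(Z),Z_j)\bigr),$$
and the left side is dominated by a polynomial in $|Z|$.

Define a finite signed measure on $\mathbb R^j$ by
$$\nu(\cdot)=\mathbb E\bigl[h^j(G_{<j}(Z),Z_j)\,\mathbf 1\{G_{\le j}(Z)\in\cdot\}\bigr].$$
By (1), (8) and dominated convergence, $\int\partial_j\phi\,d\nu=0$ for all $\phi\in C_c^\infty(\mathbb R^j)$. So the Fourier transform of $\nu$ vanishes off a hyperplane. It is continuous, so $\nu=0$.

Apply Lemma 1 to $G_{\le j}:\mathbb R^j\to\mathbb R^j$ at a point of its image. The fiber over $y$ is the product of the sets $\{t:g^l(y_{<l},t)=y_l\}$ for $l\le j$. On a small ball, the branches are therefore all pairs $(v_\kappa(y),t_b(y))$. Here $v_\kappa$ lists the solutions for the first $j-1$ coordinates, and $t_b$ lists those for the last.

The density of $\nu$ factors accordingly, and the factor coming from the $v_\kappa$ is positive. Since $\nu=0$, we get
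$$\sum_b\frac{h^j(y_{<j},t_b)}{|\partial_tg^j(y_{<j},t_b)|}\ \varphi(v_1,t_b)=0 .\tag{9}$$
No coefficient vanishes identically, because $y\mapsto(y_{<j},t_b(y))$ is open and $h^j$ is analytic and nonzero. Append to $G_{\le j}$, as unused neurons, the neurons of sub-generator $j$ under both limiting parameters, fed with $(G_{<j}(z),0,\dots,0,z_j)$. By (N1), (N2) and Lemma 4, the coefficients in (9) then have the form required by Lemma 2.

A minimal vanishing subsum of (9) has at least two terms. So Lemma 2 gives $(v_1,t_{b'})=O(v_1,t_b)+c$ for some $b\ne b'$. This isometry fixes the first $j-1$ coordinates on an open set, so $t_{b'}=\pm t_b+c_j$. By analyticity,
$$g^j(x,t)=g^j(x,\pm t+c_j)\qquad\text{for all }x,t.$$
With the plus sign, $c_j\neq0$ and the fiber is infinite, contrary to Lemma 1. With the minus sign, $g$ violates Assumption 3. This proves (i).

**Proof of (ii).** Let $g_*^j$ be symmetric about $\mu$. If $\mu=0$, take $h=\tanh$. Otherwise put $v=e^{2\mu s}$ and
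$$h(\mu+s)=\sigma(2\mu s-\log2)-\tfrac12\sigma(2\mu s+\log2)=\frac{v(v-1)}{(v+2)(2v+1)} .$$
Then $h(\mu+s)=-v\,h(\mu-s)$ and $\varphi(\mu-s)=v\,\varphi(\mu+s)$. In both cases, $h\varphi$ is odd about $\mu$.

In the definition of $\rho(g_\eta,g_*)$, the sign $+$ contributes a positive multiple of $|\eta|$. The sign $-$ contributes the same amount if $g_*^j$ is even in $t$, and is bounded away from zero for small $\eta$ otherwise. Hence $\rho\asymp|\eta|$.

Let $G_\eta$ be the network of $g_\eta$, and put $V_\eta=\partial_\eta G_\eta$, which is uniformly bounded. Let $\nu_\eta$ be the image under $G_\eta$ of the vector measure $V_\eta\varphi\,dz$. For smooth 1-Lipschitz $f$, we have $\frac d{d\eta}\mathbb Ef(G_\eta(Z))=\int\nabla f\cdot d\nu_\eta$. Therefore
$$\mathcal W(P_{g_\eta},P)\le|\eta|\sup_{|\eta'|\le|\eta|}\|\nu_{\eta'}\|_{\mathrm{TV}} .$$
By the chain rule, $V_0(z)=h(z_j)T(z)$, where $T$ and $G_0$ are both invariant under $z_j\mapsto2\mu-z_j$. Since $h\varphi$ is odd about $\mu$, we get $\nu_0=0$.

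It remains to check that $\nu_\eta\to\nu_0$ in total variation. We have $V_\eta\varphi\to V_0\varphi$ in $L^1$, and $G_\eta\to G_0$ locally in $C^1$. The critical set of $G_0$ is closed and null. So $V_0\varphi$ can be approximated in $L^1$ by finite sums of continuous functions, each compactly supported in a ball on which $G_\eta$ is a diffeomorphism for all small $\eta$. For each summand, convergence follows from the change of variables formula. Taking images does not increase total variation, which completes the proof. ∎

### A.6 Proof of Theorem 4

**Privacy.** The real and imaginary parts of each empirical mean have sensitivity at most $2/n$. The total privacy loss of Step 1 is at most
$$\sum_\omega2\cdot\frac2n\cdot\frac{n\varepsilon v_\omega}{4A}=\varepsilon .$$
The rest of the algorithm is post-processing.

**A basic inequality.** Let $\zeta=\sum_\omega v_\omega^2|\hat m_\omega-\mathbb E_Pf_\omega|$. Adding the sampling, privacy and truncation errors gives
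$$\mathbb E\zeta\le\frac A{\sqrt n}+\frac{8A^2}{n\varepsilon}+\frac An\lesssim\psi_n .$$
The data term in Step 2 differs from $d_{\mathcal F}(P_\theta,P)$ by at most $\zeta$. Hence
$$d_{\mathcal F}(P_{\hat\theta},P)+\lambda L(\hat\theta)\le2\zeta+\lambda L(\bar\theta)\qquad\text{for all }\bar\theta\in\Theta.\tag{10}$$

**Proof of (i).** Let $\bar\theta\in\Theta$ be nearest to $\hat\theta$, at distance $\delta$. The penalty $L$ is Lipschitz, so Theorem 2 and (10) give $\delta^a\lesssim\zeta+\lambda\delta$. Thus $\delta\lesssim\zeta^{1/a}+\lambda^{1/(a-1)}$. Since $a\ge2$, Jensen's inequality gives $\mathbb E\delta\lesssim\psi_n^{1/(2(a-1))}$.

By Theorem 1, $g^j_{\bar\theta}$ does not depend on $x_k$ for $k\notin\Pi_j$. Setting the corresponding weights to zero therefore gives another point of $\Theta$. Using that point in (10), we obtain
$$\sum_j\sum_{k\notin\Pi_j}\|\hat W_j^k\|_2\le2\zeta/\lambda+C\delta .$$
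Taking expectations proves the stated bound.

Theorem 1 also shows that $W_j^k\ne0$ throughout $\Theta$ when $k\in\Pi_j$. By compactness, these norms are at least some $\beta>0$ on $\Theta$. So $\|\hat W_j^k\|_2\ge\beta-\delta$ for $k\in\Pi_j$. The threshold $\tau$ tends to zero more slowly than any power of $\psi_n$. Markov's inequality now gives exact recovery with probability tending to one.

**Proof of (ii).** The penalty is bounded on $\mathcal G$, so (10) gives $\mathbb E\,d_{\mathcal F}(P_{\hat\theta},P)\lesssim\psi_n$ uniformly in $\theta^*$. Apply Theorem 3(i).

**Proof of (iii).** Let $g_\eta$ be the generator whose $j$-th noise input is shifted by $\eta$. The function $g_0^j$ is neither constant nor even in $t$, so $\rho(g_\eta,g_0)\gtrsim\eta$ for small $\eta>0$. By Theorem 3(i), $\mathcal W(P_{g_\eta},P_{g_0})\gtrsim\eta$ as well.

The two laws are the images of $N(\eta e_j,I)$ and $N(0,I)$ under the same map. By Pinsker's inequality, the laws of the two samples are within $\eta\sqrt n/2$ in total variation. The samples can also be coupled so that the number $H$ of differing records has mean at most $n\eta$. By group privacy, the output laws of any $\varepsilon$-DP algorithm are then within $\mathbb E[1-e^{-\varepsilon H}]\le n\varepsilon\eta$.

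For $\eta=\psi_n/4$, at least one of these two bounds is at most $1/2$. Le Cam's two-point inequality then gives risk $\gtrsim\psi_n$ in both losses. ∎
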